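# The Price of Monotone Emotions: An Integral Test for Bandit Learning at the Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fast one can learn in the Bandit problem of Matsushima (1998). The decision maker's state of mind is a real number. It is updated only after experiments, by a time-independent and possibly random rule that preserves the order of states. Let $\Delta$ be the unknown expected loss from the uncertain action. We consider rules that make subpolynomially many errors in $T$ periods whichever action is better, and at most a constant times $C(\Delta)\log T$ errors asymptotically when the safe action is better. For nonincreasing $C\ge e$, we show that such a rule exists if and only if

$$\int_0^1\frac{d\Delta}{\Delta^2\sqrt{\log C(\Delta)}}<\infty .$$

Sufficiency requires a tail condition on the distribution of the atmosphere, and necessity does not. Thus the logarithmic rate is attainable, but its coefficient cannot be as small as $\exp(O(\Delta^{-2}))$. Without order preservation, the coefficient $2\Delta^{-2}$ is attainable under the same tail condition.

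**JEL Classification Numbers:** D81, D83.

**Key Words:** Learning, Experimentation, Stochastic Monotonicity, Regret, Strength of Confidence.

# 1. Introduction

This paper studies a decision maker who repeatedly faces a safe action and an uncertain action, and whose only record of the past is how optimistic she feels. Our purpose is to determine how few errors she can make. We find that she can reach the statistically optimal order in the horizon, but only at a cost that is exponential in the difficulty of the problem.

Matsushima (1998) models optimism by a counter with reflecting barriers. A success adds one, a failure subtracts one, and the decision maker experiments when the counter is high enough relative to a random social atmosphere. He shows that, for typical distributions of the atmosphere, long-run efficiency requires the strongest possible confidence in the uncertain action. Such confidence is costly when that action is bad, because many failures are needed to overturn it. A statistician makes of the order of $\log T$ errors in $T$ periods (Lai and Robbins (1985)). As we shall see, no counter of this kind achieves that order for all payoff probabilities.

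One may suspect that the counter is simply too special. We therefore allow any set of real states, steps of any size, and any randomization. We keep three features of the model: updating is time-independent, it occurs only after an experiment, and it is *monotone*. The last means that, of two decision makers who have the same experience, the one who was more optimistic remains stochastically more optimistic.

The main theorem gives a necessary and sufficient condition on the coefficient of $\log T$ within this class. Its positive half is an example, built for a given distribution of the atmosphere that satisfies a tail condition. A counter in which a failure occasionally triggers a sudden collapse of optimism makes logarithmically many errors for every unfavorable payoff probability. For every favorable one, its expected number of errors is bounded. The negative half is a lower bound showing that no monotone rule has a better range of coefficients. For instance, the coefficient $\exp\{\Delta^{-2}(\log(e/\Delta))^a\}$ is attainable exactly when $a>2$.

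The closest previous works are of two kinds. Hellman and Cover (1970), Cover and Hellman (1970) and Wilson (2014) study time-independent rules with finitely many states. Their bounds rest on counting states, and give no information when the state is a real number. The idea that rare random transitions can help a learner goes back to Hellman and Cover.

The second kind concerns the regret of restricted bandit algorithms. Denisov and Walton (2020) give a Markov rule with logarithmic regret when its step size is tuned to the payoff gap. Without this tuning they obtain $\log T$ times an arbitrarily slowly diverging factor. Baudry et al. (2025) find a gap-dependent step-size threshold between logarithmic and polynomial regret for the stochastic gradient bandit. Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret for index rules in which an arm's index depends on its own history and changes only when it is pulled. These papers treat several unknown arms, and our theorem is not a statement about their algorithms. To our knowledge, neither the attainability of the logarithmic rate by monotone rules nor an exponential lower bound on its coefficient has been established before.

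The paper proceeds as follows. Section 2 describes the Bandit problem, and Section 3 defines monotone learning rules. Section 4 states the main theorem, which is proved in Section 5. Section 6 examines the roles of rare transitions and of monotonicity.

# 2. Bandit Problem

The environment is that of Matsushima (1998). The *safe* action pays $0$. The *uncertain* action pays $1$ (a success) with unknown probability $p\in(0,1)$, and $-1$ (a failure) with probability $q=1-p$. A choice of the uncertain action is an *experiment*.

Each period begins with an integer *context*, which represents the atmosphere. It is drawn from a probability function $f$ that is positive on all integers. All contexts and payoffs are independent. For real $x$, let $F(x)=\sum_{c\le x}f(c)$. Our constructions, but not our lower bounds, use the tail condition

$$\beta_0\equiv\inf_{c\in\mathbb Z}\frac{F(c-1)}{F(c)}>0. \tag{1}$$

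It holds whenever Matsushima's index $\beta=\lim_{c\to-\infty}F(c-1)/F(c)$ is positive, and hence in both cases of his main theorem.

# 3. Learning Rule

A *learning rule* $\Gamma$ consists of a Borel set $\mathcal X\subset\mathbb R$ of *states of mind*, an initial state $x_0$, and two Markov kernels $K^+$ and $K^-$ on $\mathcal X$. In state $x$, the decision maker experiments if the context is at most $x$, which has probability $F(x)$. Her next state is drawn from $K^+(x,\cdot)$ after a success and from $K^-(x,\cdot)$ after a failure. The safe action leaves the state unchanged.

The rule is *monotone* if both kernels are stochastically monotone (Daley (1968)), that is, if they map bounded nondecreasing functions to nondecreasing functions. Examples include all of Matsushima's rules, exponentially weighted averages of past payoffs, and any update by randomly drawn nondecreasing maps.

The states after successive experiments form a Markov chain with kernel $K_p=pK^++qK^-$, which we call the *embedded chain*. Given its path, the waiting times for successive experiments are independent and geometric, with mean $1/F(x)$ in state $x$.

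An *error* is a choice of the action with the lower expected payoff. Let $M_T(p)$ be the expected number of errors in the first $T$ periods, so that the regret is $|2p-1|M_T(p)$. Following the criterion of Lai and Robbins, we call $\Gamma$ *consistent* if $M_T(p)=o(T^a)$ for all $a>0$ and $p\ne\frac12$. For $\Delta\in(0,1)$, define

$$\kappa(\Delta)\equiv\limsup_{T\to\infty}\frac{M_T\big((1-\Delta)/2\big)}{\log T}.$$

**Definition:** A *schedule* is a nonincreasing function $C:(0,1)\to[e,\infty)$. A rule *attains* $C$ if it is consistent and there is a constant $A$ such that $\kappa(\Delta)\le A\,C(\Delta)$ for all $\Delta$.

# 4. The Main Theorem

Consider the condition

$$\int_0^1\frac{d\Delta}{\Delta^2\sqrt{\log C(\Delta)}}<\infty. \tag{2}$$

**Theorem 1:** *Let $C$ be a schedule.*

(i) *For every $f$, if a monotone rule attains $C$, then (2) holds.*

(ii) *If $f$ satisfies (1) and $C$ satisfies (2), then a monotone rule attains $C$. Its states are ordered like the integers, a success raises the state by one step, and a failure never raises it. Moreover, $\sup_T M_T(p)<\infty$ for every $p>\frac12$.*

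The rule in part (ii) depends on $f$ and $C$, but not on $p$ or on the horizon. Part (i) remains true if a different monotone rule may be used for each horizon, because its proof examines one horizon at a time. It therefore covers sequences of rules with receding barriers.

**Corollary 2:** *Under (1), the schedule $\exp\{\Delta^{-2}(\log(e/\Delta))^a\}$, $a\ge0$, is attained by a monotone rule if and only if $a>2$. For every $f$, a consistent monotone rule with $\kappa$ finite everywhere satisfies*

$$\limsup_{\Delta\to0}\Delta^2\log\kappa(\Delta)=\infty .$$

# 5. Proof of the Main Theorem

Since $C$ is nonincreasing, (2) is equivalent to

$$\sum_{i\ge1}\frac{2^i}{\sqrt{\log C(2^{-i})}}<\infty. \tag{3}$$

The theorem rests on two propositions.

**Proposition 3:** *Let $\Gamma$ be monotone and consistent. If $1\le\Lambda_1\le\Lambda_2\le\cdots$ are real numbers with $\kappa(2^{-i})\le e^{\Lambda_i}$ for all $i$, then $\sum_i2^i/\sqrt{\Lambda_i}<\infty$.*

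**Proposition 4:** *Under (1) and (3), there is a rule with the properties in Theorem 1(ii).*

Proposition 3, with $\Lambda_i=\log(A\,C(2^{-i}))$ and $A\ge1$, gives part (i). Proposition 4 gives part (ii). The first claim of Corollary 2 follows by integration. If the second failed, Proposition 3 would apply with $\Lambda_i$ a constant multiple of $4^i$, which is impossible.

We begin with Proposition 3, and keep its hypotheses until it is proved. The plan is as follows. When the uncertain action is slightly good, the probability of giving it up is a martingale with a small initial value. We transform it by a concave function into an approximate supermartingale for a slightly bad action. Since the decision maker does give up a bad action quickly, much concavity must be needed. Monotonicity limits how much can be needed.

Fix a large integer $T$, and let $Q=\{x\in\mathcal X:F(x)\le1/T\}$. We modify the embedded chain in two ways. First, merge $Q$ into one absorbing state $-\infty$. Second, add an absorbing state $+\infty$. From every other state, the chain moves to $+\infty$ with probability $T^{-1/2}$, and otherwise moves according to $K_p$.

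The resulting chain $(X_k)$ is stochastically monotone, because $Q$ is a lower set. Write $P_{p,x}$ and $E_{p,x}$ for its law and expectation when $X_0=x$. Let $\tau$ be the hitting time of $-\infty$.

The first lemma translates bounds on errors into bounds on $\tau$.

**Lemma 5:** *Fix $p_*>\frac12$, and fix $\Delta$ and $\Lambda$ with $\kappa(\Delta)\le e^\Lambda$. Let $p=(1-\Delta)/2$ and $N=\lceil20e^\Lambda\log T\rceil$. For all large $T$,*

$$P_{p,x_0}(\tau\le N)\ge\tfrac12\qquad\text{and}\qquad P_{p_*,x_0}(\tau<\infty)\le T^{-1/2}.$$

**Proof:** Let $\tau'$ be the time at which the unmodified embedded chain enters $Q$. Given a path with $\tau'>N$, the first $N$ experiments take at most $NT\le T^2/2$ periods in expectation. By Markov's inequality,

$$M_{T^2}(p)\ge \tfrac N2\,P_p(\tau'>N).$$

Hence $P_{p,x_0}(\tau>N)\le\frac15+o(1)+NT^{-1/2}$, which gives the first claim.

Given a path with $\tau'\le T/4$, the set $Q$ is entered by period $T^2/2$ with probability at least $\frac12$. The next $T$ periods then contain no experiment with probability at least $(1-1/T)^T\ge\frac14$. Hence $M_{T^2}(p_*)\ge\frac T8P_{p_*}(\tau'\le T/4)$, and

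$$P_{p_*,x_0}(\tau<\infty)\le 8M_{T^2}(p_*)/T+(1-T^{-1/2})^{T/4}.$$

Consistency gives the second claim.

**Q.E.D.**

In particular, $x_0\notin Q$. Put $n=\lceil20e^{\Lambda_1}\log T\rceil$, and measure the distance to giving up by

$$t(x)\equiv E_{1/4,x}\min\{\tau,n\}\in[0,n].$$

This function is nondecreasing. For $-\infty<x\le x_0$, monotonicity and Lemma 5 with $\Delta=\frac12$ give

$$t(x)-E_{1/4,x}\,t(X_1)=P_{1/4,x}(\tau\le n)\ge\tfrac12. \tag{4}$$

The next lemma cuts the states below $x_0$ into blocks, each of which can be crossed in a single step with controlled probability.

**Lemma 6:** *There are states $x_0>x_1>\cdots>x_J=-\infty$, and numbers $\zeta_j\in(0,1]$ and $W_j\in[\frac14,t(x_j)]$ for $j<J$, such that for all $p\in[\frac14,\frac34]$,*

$$P_{p,x_j}(X_1\le x_{j+1})\ge\zeta_j\ge\frac1{96W_j}, \tag{5}$$

$$P_{p,x_j}\big(t(X_1)\le t(x_j)-W_j\big)\ge\frac1{192W_j^2}. \tag{6}$$

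*Moreover, $J\le4n$ and $\sum_j\log(8/\zeta_j)\le24n$.*

**Proof:** Given $x_j\ne-\infty$, work under $P=P_{1/4,x_j}$ and let $Y=t(x_j)-t(X_1)$. Call an integer $r\ge1$ *good* if $P(Y\ge2^r/8)\ge4^{-r}$. There are finitely many good $r$. We have

$$Y\le\frac14+\sum_{r\ge1}\frac{2^r}8\,\mathbf 1\{Y\ge2^r/8\}.$$

The terms that are not good contribute at most $\frac18$ to the expectation. By (4), the good terms contribute at least $\frac18$.

Let $\ell_j$ and $W_j$ be the smallest and largest values of $2^r/8$ over good $r$, and let $z_j=P(Y\ge\ell_j)$. The good terms contribute at most $2W_jz_j$. Therefore

$$z_j\ge\frac1{16W_j},\qquad z_j\ge\frac1{64\ell_j^2},\qquad P(Y\ge W_j)\ge\frac1{64W_j^2}.$$

The last inequality also shows that $W_j\le t(x_j)$.

The lower set $\{x:t(x)\le t(x_j)-\ell_j\}$ has probability $z_j$. It therefore contains a state $x_{j+1}$ with $P(X_1\le x_{j+1})\ge z_j/2$. Put $\zeta_j=z_j/6$. Since $K_p\ge\frac13K_{1/4}$ for $p\in[\frac14,\frac34]$, we obtain (5) and (6).

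At each stage $t$ falls by at least $\ell_j\ge\frac14$. So the construction reaches $-\infty$, with $\sum_j\ell_j\le n$ and $J\le4n$. Finally, $\log(8/\zeta_j)\le\log(3072\,\ell_j^2)\le24\ell_j$.

**Q.E.D.**

*Block $j$* is the set of states in $(x_{j+1},x_j]$. By monotonicity, (5) holds with any state of block $j$ as the starting point.

Fix $p_*\in(\frac12,\frac34]$ and define

$$u(x)\equiv P_{p_*,x}(\tau<\infty),\qquad u_j\equiv u(x_j),\qquad w_j\equiv u_{j+1}-u_j.$$

The function $u$ is nonincreasing, $E_{p_*,x}u(X_1)=u(x)$, and $u(x)\le1-T^{-1/2}$ for $x\neq-\infty$. By (5), $u_j\ge\zeta_ju_{j+1}$, so every $u_j$ is positive. For $j<J$, let

$$\sigma_j\equiv E_{p_*,x_j}(u(X_1)-u_j)^+=E_{p_*,x_j}(u_j-u(X_1))^+ .$$

The possible jump to $+\infty$ makes $\sigma_j$ positive. Put $\sigma_J=T^{-1/2}$, and define the *depth* of block $j$ by

$$D_j\equiv\log(1+6w_j/\sigma_{j+1}).$$

The following lemma says that the total depth is of order $n$. The Lipschitz property of monotone martingale kernels behind it is familiar from Kellerer (1972).

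**Lemma 7:** $\sum_jD_j\le25n$.

**Proof:** By (5), $\zeta_jw_j\le\sigma_j$. We claim that $\sigma_{j+1}\le\sigma_j+w_j$. If $j+1=J$, this follows from $w_j\ge T^{-1/2}$. Otherwise, since $(u_{j+1}-u(\cdot))^+$ is nondecreasing,

$$\sigma_{j+1}\le E_{p_*,x_j}(u_{j+1}-u(X_1))^+\le\sigma_j+w_j .$$

Thus $\sigma_{j+1}+6w_j\le8\sigma_j/\zeta_j$, and

$$D_j\le\log(\sigma_j/\sigma_{j+1})+\log(8/\zeta_j).$$

Summing over $j$ gives at most $\frac12\log T+24n\le25n$.

**Q.E.D.**

The sum of the $W_j$ may be much larger than $n$. The next lemma, a Vitali covering argument, repairs this by grouping blocks.

**Lemma 8:** *The indices $0,\dots,J-1$ can be partitioned into groups $g$, with numbers $W_g\ge\max_{j\in g}W_j$, such that $\sum_gW_g\le n$ and*

$$\overline u_g/\underline u_g\le(21W_g)^5,\qquad\text{where }\ \underline u_g=\min_{j\in g}u_j,\quad\overline u_g=\max_{j\in g}u_{j+1}.$$

**Proof:** Let $I_j=(t(x_j)-W_j,\,t(x_j)]\subset(0,n]$. Select a longest interval, and form a group from all indices whose intervals meet it. Let $W_g$ be its length. Remove this group and repeat. The selected intervals are disjoint, so $\sum_gW_g\le n$.

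Suppose that $j<k$ and that $I_j$ meets $I_k$. Then $t(x_k)>t(x_j)-W_j$, so $X_1<x_k$ on the event in (6). Hence $u_j\le u_k\le192W_j^2u_j$.

Within a group, every $u_j$ is therefore within a factor $192W_g^2$ of the value at the selected index. Also $u_{j+1}\le96W_gu_j$ by (5). The claim follows because $192^2\cdot96\le21^5$.

**Q.E.D.**

Now let $\eta\in(0,1]$ and $p=(1-\Delta)/2$, where

$$b\equiv4\Delta\le\eta/8\qquad\text{and}\qquad p_*\le(1+\Delta)/2. \tag{7}$$

Each of the one-step laws under $p$ and $p_*$ is at most $\lambda=(1+\Delta)/(1-\Delta)$ times the other. Note that $\lambda\le2$ and $\lambda^{-2}\ge1-b$. Put

$$\alpha_j\equiv\eta+\frac{32b^2}{\eta\zeta_j},$$

and define a positive nonincreasing function on $[0,\infty)$ by

$$\rho_j(y)\equiv\begin{cases}1,&y\le u_j,\\[2pt] \left(\dfrac{\max\{u_{j+1}-y,\ \sigma_{j+1}/6\}}{\max\{w_j,\ \sigma_{j+1}/6\}}\right)^{\alpha_j},&u_j<y\le u_{j+1},\\[10pt] (1-2b)\rho_j(u_{j+1}),&y>u_{j+1}.\end{cases}$$

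Then

$$\log(1/\rho_j(1))\le\alpha_jD_j+4b. \tag{8}$$

One may regard $\rho_j$ as a marginal utility. The following lemma says that it carries enough risk aversion to offset, within block $j$, the change from $p_*$ to $p$.

**Lemma 9:** *Let $\rho$ be a positive function on $[0,\infty)$ with $\rho/\rho_j$ nonincreasing, and let $V(y)=\int_0^y\rho$. For every $x$ in block $j$,*

$$E_{p,x}V(u(X_1))\le V(u(x)).$$

**Proof:** Write $v=u(x)$, $Z=u(X_1)-v$, and $d=u_{j+1}-v\ge0$. For $y\geq 0$, let $H(y)=P_{p,x}(Z>y)$ and $r(y)=\rho_j(v+y)/\rho_j(v)$.

Since $Z$ has mean zero under $p_*$, we have $E_{p,x}Z^-\ge(1-b)E_{p,x}Z^+$. The assumption on $\rho$ gives

$$V(v+Z)-V(v)\le\rho(v)\Big(\int_0^{Z^+}r(y)\,dy-Z^-\Big).$$

It therefore suffices to prove

$$\int_0^\infty H(y)\,\{r(y)-1+b\}\,dy\le0. \tag{9}$$

Suppose first that $d\le\sigma_{j+1}/3$. Then $j+1<J$, because $d\ge\sigma_J$ in the last block. By monotonicity,

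$$E_{p_*,x}(Z-d)^+=E_{p_*,x}(u_{j+1}-u(X_1))^+-d\ge\sigma_{j+1}-d\ge2d .$$

Hence $\int_d^\infty H=E_{p,x}(Z-d)^+\ge d$. The integrand in (9) is at most $b$ on $[0,d]$, and at most $-bH(y)$ beyond $d$. This proves (9).

Suppose next that $d>\sigma_{j+1}/3$. For $y\le d/2$,

$$r(y)=(1-y/d)^{\alpha_j}\le e^{-\alpha_jy/d}.$$

Thus the integrand is always at most $b$, and it is nonpositive for $y\ge2bd/\alpha_j$, a threshold which is at most $d/4$. On $[d/2,d)$ we have $H(y)\ge\zeta_j$ and

$$r(y)-1+b\le e^{-\eta/2}-1+b\le-\eta/8 .$$

The integral is therefore at most $2b^2d/\alpha_j-\zeta_j\eta d/16$, which is nonpositive by the choice of $\alpha_j$.

**Q.E.D.**

The next lemma combines the blocks by multiplying their marginal utilities, using Pratt's (1964) comparison of risk aversion. Allowing a small growth rate $1/m$ caps the contribution of each group.

**Lemma 10:** *If $P_{p,x_0}(\tau\le N)\ge\frac12$, then for every $m\ge1$,*

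$$\log\frac1{u_0}\le\frac Nm+\log(6m)+\sum_g\min\Big\{\sum_{j\in g}(\alpha_jD_j+4b),\ \ \log(2m)+5\log(21W_g)\Big\}.$$

**Proof:** Let

$$\varepsilon_g=\frac{\underline u_g}{m\overline u_g},\qquad \rho^g=\varepsilon_g+\prod_{j\in g}\rho_j,\qquad V_g(y)=\int_0^y\rho^g .$$

Take $x$ in a block of group $g$, and let $v=u(x)$. We have $E_{p,x}u(X_1)\le2v$ and $V_g(v)\ge\underline u_g$. Lemma 9, applied to the product, gives

$$E_{p,x}V_g(u(X_1))\le V_g(v)+\varepsilon_gv\le(1+1/m)V_g(v). \tag{10}$$

Let $\rho=\prod_g\rho^g$ and $V(y)=\int_0^y\rho$. Since $\rho/\rho^g$ is nonincreasing, $V=\phi\circ V_g$ for an increasing concave $\phi$ with $\phi(0)=0$. Jensen's inequality and $\phi((1+1/m)y)\le(1+1/m)\phi(y)$ show that the outer inequality of (10) also holds for $V$.

For $x>x_0$, we have $E_{p,x}V(u(X_1))\le2\rho(0)u_0$. Hence the function

$$U(x)=V(u(x))+2m\rho(0)u_0$$

satisfies $E_{p,x}U(X_1)\le(1+1/m)U(x)$ in every state. Since $U(-\infty)\ge V(1)\ge\rho(1)$, it follows that

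$$\tfrac12\rho(1)\le E_{p,x_0}U(X_N)\le e^{N/m}\,3m\rho(0)u_0 .$$

Finally, $\rho^g(0)/\rho^g(1)$ is at most $1/\prod_{j\in g}\rho_j(1)$, and also at most $2/\varepsilon_g$. Taking logarithms and using (8) and Lemma 8 completes the proof.

**Q.E.D.**

We can now show that the different scales $\Delta=2^{-i}$ draw on one common budget.

**Proof of Proposition 3:** Let $B=21e^{\Lambda_1}$, so that $n\le B\log T$, and let $\eta=1/(224B)$. Choose $i_0$ with $4\cdot2^{-i_0}\le\eta/8$. Fix any $I\ge i_0$ and put $p_*=(1+2^{-I})/2$. Then (7) holds for $\Delta=2^{-i}$ whenever $i_0\le i\le I$. Take $T$ large enough for all these finitely many values of $i$.

The blocks, depths and groups do not depend on $i$. Let $R_g=W_g+\sum_{j\in g}D_j$. By Lemmata 7 and 8,

$$\sum_gR_g\le26n. \tag{11}$$

Apply Lemma 10 with $\Delta=2^{-i}$, $N=\lceil20e^{\Lambda_i}\log T\rceil$ and $m=200e^{\Lambda_i}$. By Lemma 5, its left side is at least $\frac12\log T$. For large $T$, we have $N/m+\log(6m)\le\frac14\log T$.

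For $j\in g$ we have $1/\zeta_j\le96W_g$. Also, $5\log(21W)-\eta W$ is bounded above in $W$, and $\Lambda_i\ge1$. So there is a constant $A'$, depending only on $\eta$, such that the term for group $g$ is at most

$$\eta R_g+4b|g|+A'\min\{4^{-i}R_g^2,\ \Lambda_i\}.$$

Summed over $g$, the first two terms are at most $26\eta n+2\eta n\le\frac18\log T$. Therefore

$$\tfrac18\log T\le A'\sum_g\min\{4^{-i}R_g^2,\ \Lambda_i\}. \tag{12}$$

Put $h_i=2^i\sqrt{\Lambda_i}$. Since $h_{i+1}\ge2h_i$, we have $\sum_i\min\{R^2/h_i,\,h_i\}\le4R$ for every $R>0$. Multiplying (12) by $2^i/\sqrt{\Lambda_i}$, summing over $i$, and using (11), we obtain

$$\frac{\log T}8\sum_{i=i_0}^I\frac{2^i}{\sqrt{\Lambda_i}}\le4A'\sum_gR_g\le104A'B\log T .$$

Neither $A'$ nor $B$ depends on $I$, so the series converges.

**Q.E.D.**

We turn to the construction for Proposition 4, with fresh notation. Let $\delta_i=2^{-i}$. By (3), $C(\Delta)\to\infty$ as $\Delta\to0$. For large $i$, let $S_i\ge1$ be the largest power of two not exceeding $\frac15\log C(4\delta_i)$, and put

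$$s_i=\sqrt{S_i}/\delta_i,\qquad L_i=2S_i/\delta_i .$$

The $S_i$ are nondecreasing and tend to infinity. By (3), we can choose $i_0\ge3$ such that

$$\sum_{i\ge i_0}s_i/S_i\le\tfrac13. \tag{13}$$

**States.** There is a state called *gate $k$* for each integer $k$, and a larger $k$ means a lower state. The initial state is gate $0$. Suppose that $k\ge1$ is divisible by some $S_i$ with $i\ge i_0$, and take the largest such $i$. We then insert a *corridor of type $i$*, consisting of $L_i$ states, between gates $k-1$ and $k$, and put $s(k)=s_i$. For other $k$ there is no corridor, and $s(k)=0$. By (13),

$$s(1)+\cdots+s(k)\le k/3. \tag{14}$$

**Updating.** A success moves the state up one step. A failure acts as follows.

- At a gate $k<0$, the state moves down one step.
- At a gate $k\ge0$, it moves down one step with probability $\theta=e^{-2}$, and otherwise stays.
- In a corridor of type $i$, it stays with probability $\delta_i$, *collapses* to the gate at the bottom of the corridor with probability $1/s_i$, and otherwise moves down one step.

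The reluctance to move down at gates is the device of Section 6 of Matsushima (1998). It protects a good action from being abandoned, but on its own it also protects slightly bad actions. A corridor of type $i$ corrects this, because it is very hard to climb when $\Delta\ge2\delta_i$. Collapses make the corridor quick to descend.

The rule is monotone. This is clear for successes. For failures, consider adjacent states $x>x'$. From $x'$ the next state is at most $x'$. From $x$ it is below $x'$ only after a collapse, and in that case $x'$ lies in the same corridor and can collapse to the same gate with the same probability.

**Positions.** For $k\ge0$, *level $k$* consists of gate $k$ and the corridor directly above it, if there is one. Let $c_k$ be the largest integer with $F(c_k)\le e^{-(k+1)/2}$. This sequence is nonincreasing and takes each value finitely often. We can therefore place the states of level $k$ in $[c_k,c_k+1)$, respecting the order of all states. By (1),

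$$\beta_0e^{-(k+1)/2}\le F(x)\le e^{-(k+1)/2}\quad\text{on level }k. \tag{15}$$

Place the gates $-1,-2,\dots$ at increasing points above $c_0+1$, with $F\ge1-2^{-j}$ at gate $-j$.

For the corridor above gate $k$, let $a_k^\downarrow$ be the probability that the embedded chain, started at the corridor's top state, leaves it at the bottom. Let $a_k^\uparrow$ be the probability that, started at its bottom state, the chain leaves it at the top. Both equal $1$ if there is no corridor. The following lemma bounds these probabilities.

**Lemma 11:** *Let the corridor above gate $k$ have type $i$.*

(a) *If $p>\frac12$, then $a_k^\uparrow\ge e^{-3s_i}$.*

(b) *If $p<\frac12$, then $a_k^\downarrow\ge1/(2s_i)\ge e^{-s_i}$.*

(c) *If $p=(1-\Delta)/2$ with $\Delta\ge2\delta_i$, then $a_k^\downarrow\ge\Delta$ and $a_k^\uparrow\le e^{-4S_i}$.*

**Proof:** We drop the subscript $i$.

(a) Let $h$ be the number of steps above gate $k$. Put $y=1/(s\delta)$ and $\psi(h)=(1+y)^h-1$. For $1\le h\le L$, the expected change in $\psi$ is

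$$p\{\psi(h+1)-\psi(h)\}-q(1-\delta)\{\psi(h)-\psi(h-1)\}-\frac qs\psi(h-1).$$

By convexity and $p>q$, this is at least

$$q\{\delta y(1+y)^{h-1}-\psi(h-1)/s\}=q/s>0 .$$

Optional stopping gives

$$a_k^\uparrow\ge\psi(1)/\psi(L+1)\ge e^{-yL}/(L+1).$$

Now use $yL=2s$ and $L+1\le s^2\le e^s$.

(b) An immediate collapse has probability $q/s\ge1/(2s)$.

(c) Let $z$ be the number of steps below gate $k-1$. Within the corridor, $z$ falls by one with probability $(1-\Delta)/2$. It rises by at least one with probability $q(1-\delta)\ge\frac12$. Hence $(1-\Delta)^z$ is a supermartingale there, and the probability of leaving at the top is at most $(1-\Delta)^z$. Take $z=1$ and $z=L$.

**Q.E.D.**

Let $G_k$ be the expected number of experiments ever made at gate $k$. The last lemma says that low gates are seldom visited when the uncertain action is good, and that the visits to each gate are uniformly bounded when it is bad.

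**Lemma 12:**

(a) *If $p>\frac12$, then $G_k\le\min\{1,e^{-k}\}/(p-q)$ for all $k$.*

(b) *If $p=(1-\Delta)/2$ and $\Delta\ge2\delta_i$ for some $i\ge i_0$, then $G_k\le24e^{5S_i}$ for $k\ge0$, and $\sum_{k<0}G_k\le G_0/\Delta$.*

**Proof:** Observed only at gates, the embedded chain is a birth-and-death chain. For $k\ge1$, it moves from $k-1$ to $k$ with probability $q\theta a_k^\downarrow$, and from $k$ to $k-1$ with probability $pa_k^\uparrow$. It has a reversible measure with $\pi_0=1$ and

$$\frac{\pi_k}{\pi_{k-1}}=\frac{q\theta a_k^\downarrow}{pa_k^\uparrow}\qquad(k\ge1).$$

On the negative gates it is a simple random walk.

(a) From a gate $k\le0$, the chain moves up and never returns with probability $p-q$. So $G_k\le1/(p-q)$. For $k\ge1$, reversibility gives $G_k\le\pi_kG_0$. Lemma 11(a) and (14) give $\pi_k\le e^{-2k+k}=e^{-k}$.

(b) Each excursion above gate $0$ lasts $1/\Delta$ experiments on average, which gives the second claim. For $k\ge0$, the gambler's ruin formula for the probability of moving down from gate $k$ and never returning gives

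$$G_k\le\sum_{m>k}\frac{\pi_k}{\pi_{m-1}\,q\theta a_m^\downarrow}. \tag{16}$$

Write $S=S_i$. By Lemma 11(b),

$$\pi_{m-1}/\pi_m\le e^{2+s(m)}a_m^\uparrow .$$

Among any $S$ consecutive positive integers $m$, exactly one is a multiple of $S$. Its corridor has a type $i'\ge i$, so (13) and Lemma 11(c) give

$$e^{s(m)}a_m^\uparrow\le e^{S_{i'}/3-4S_{i'}}\le e^{-11S/3}.$$

All other corridors in this range have types below $i$. Their values $s(m)$ sum to at most $\sum_{i_0\le i'<i}(S/S_{i'})s_{i'}\le S/3$.

The product of $\pi_{m-1}/\pi_m$ over $S$ consecutive indices is thus at most $e^{-S}$. Over fewer consecutive indices it is at most $e^{3S}$. Hence $\pi_k/\pi_{k+r}\le e^{4S-r}$ for all $r\ge0$.

By Lemma 11(b) for types below $i$, and Lemma 11(c) for the others,

$$a_m^\downarrow\ge\min\{\Delta,\,1/(2s_i)\}=1/(2s_i)\ge e^{-S}.$$

Substituting into (16) gives $G_k\le2e^2(1-e^{-1})^{-1}e^{5S}\le24e^{5S}$.

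**Q.E.D.**

**Proof of Proposition 4:** Each stay in the corridor above gate $k$ lasts at most $s(k)/q$ experiments on average, because a collapse ends it. The expected number $N_k$ of experiments ever made on level $k$ therefore satisfies

$$N_k\le G_k+(G_{k-1}+G_k)\,s(k)/q. \tag{17}$$

Let $p>\frac12$. Each experiment in state $x$ is preceded by $(1-F(x))/F(x)$ safe choices on average. By (15),

$$\sup_TM_T(p)\le\sum_{j\ge1}2^{1-j}G_{-j}+\beta_0^{-1}\sum_{k\ge0}e^{(k+1)/2}N_k .$$

This is finite by (14), (17) and Lemma 12(a).

Let $p=(1-\Delta)/2$, and let $i\ge i_0$ be the smallest index with $2\delta_i\le\Delta$. Put $k_T=\lceil2\log T\rceil$. By (15), the levels beyond $k_T$ contribute at most one expected experiment in $T$ periods. By (14), (17) and Lemma 12(b),

$$M_T(p)\le1+24e^{5S_i}\Big(\frac1\Delta+1+\frac73k_T\Big).$$

Hence the rule is consistent, and $\kappa(\Delta)\le112e^{5S_i}$. If $i=i_0$, this bound is a constant. If $i>i_0$, then $\Delta<4\delta_i$, so $e^{5S_i}\le C(4\delta_i)\le C(\Delta)$. Thus the rule attains $C$.

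**Q.E.D.**

# 6. Discussion: Rare Transitions and Non-Monotone Learners

The rule constructed above uses transitions whose probabilities tend to zero along the state space. Such rare transitions cannot be avoided.

**Proposition 13:** *Let $\Gamma$ be monotone and consistent. Suppose that, for some $\delta>0$, every probability assigned by $K^+$ or $K^-$ is either zero or at least $\delta$. Then $\kappa(\Delta)=\infty$ for some $\Delta$.*

**Proof:** Suppose that $\kappa$ is finite everywhere, so that some sequence $(\Lambda_i)$ satisfies the hypotheses of Proposition 3. We follow the proof of that proposition. In Lemma 6, $z_j>0$ now implies $z_j\ge(1-T^{-1/2})\delta/4$, so $\zeta_j\ge\delta/48$. For a sufficiently small fixed $\Delta=2^{-i}$, we thus have $\alpha_j\le2\eta$ for all $j$ and all large $T$. Using the first entry of each minimum in Lemma 10, together with Lemma 7, we get

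$$\tfrac12\log T\le\tfrac14\log T+52\eta n\le\Big(\frac14+\frac{52}{224}\Big)\log T,$$

which is a contradiction.

**Q.E.D.**

This covers Matsushima's counters, including his variant with a fixed probability of ignoring a failure. As before, the barriers may be absent or may depend on the horizon. It shows that the example in Theorem 1(ii) needs an ingredient that his rules lack.

One may also ask whether the exponential coefficient is due to monotonicity, or to leaving the timing of experiments to the atmosphere. The next proposition shows that it is due to monotonicity. It adapts the randomized sampling idea of Honda and Takemura (2011), and is included only as a benchmark.

**Proposition 14:** *Under (1), there is a consistent rule, not required to be monotone, with $\kappa(\Delta)\le2/\Delta^2$ for all $\Delta$.*

**Proof:** Let the state encode the number $k$ of past experiments and their total payoff $z$. For $z<0$, put $\varphi(k,z)=e^{-z^2/(2k)}$. By (1), we can assign distinct real numbers to the pairs $(k,z)$ so that $\beta_0\varphi\le F\le\varphi$ when $z<0$, and $F\ge1-2^{-k-1}$ when $z\ge0$.

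Let $p>\frac12$. A pair with $z<0$ is reached with probability at most $(4pq)^{k/2}\varphi(k,z)$, by a change of measure to $p=\frac12$ and Hoeffding's inequality. The expected total number of safe choices is therefore at most

$$\sum_{k\ge0}\{2^{-k}+\beta_0^{-1}k(4pq)^{k/2}\}<\infty .$$

Let $p=(1-\Delta)/2$ and $0<\Delta'<\Delta$. At most $1+2\log T/\Delta'^2$ experiments are made in states with $k<2\log T/\Delta'^2$. By Hoeffding's inequality, the expected number ever made in states with $z>-\Delta'k$ is finite. In all remaining states $F\le1/T$, so they contribute at most one expected experiment in $T$ periods. Letting $\Delta'\uparrow\Delta$ completes the proof.

**Q.E.D.**

A single real number can therefore store enough information to learn with a polynomial coefficient. The exponential price arises when that number must also be updated in an order-preserving way. Our lower bound uses the assumption that the state changes only after experiments, and we do not know what is attainable if optimism may also drift while the safe action is chosen.
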